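# Restoring Well-Formedness: A Dichotomy for Weakest-Link Preferences Under a Claim-Centric View

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine when the benefits of well-formed claim-augmented argumentation frameworks (CAFs) survive weakest-link preferences in structured argumentation. We consider finite propositional ASPIC+ theories under grounded, complete, preferred and stable semantics. Defeasible rules are ranked in a partial order, taken from a fixed class that is closed under induced suborders. Suppose the class omits some standard example (for the elitist lifting) or some disjoint union of two-element chains (for the democratic lifting). Then every theory translates in polynomial time into a well-formed CAF with auxiliary claims, and acceptance is no harder than in Dung's frameworks. For every other class, acceptance and verification are PSPACE-hard. For theories closed under transposition, we also show that complete extensions are determined by their conclusions, whatever the priorities. For these theories, preferred and stable semantics are thus I-maximal, and we classify the complexity of acceptance and verification on both sides of the dichotomy.

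## 1 Introduction

An argument is no stronger than the rules it relies on. In ASPIC+ [Prakken, 2010; Modgil and Prakken, 2013], this idea is the *weakest-link principle*. Defeasible rules carry priorities, which are lifted to arguments in an *elitist* or a *democratic* way. A rebuttal is deleted if it comes from an argument that is weaker than the subargument it targets.

The output of such a system is a collection of accepted claims. Claim-augmented argumentation frameworks (CAFs) [Dvořák and Woltran, 2020] model this by attaching a claim to each argument of an abstract framework (AF) [Dung, 1995]. *Well-formed* CAFs, where the outgoing attacks of an argument depend only on its claim, have two benefits. Their preferred and stable claim-sets are pairwise incomparable, a property called *I-maximality* [Dvořák et al., 2020]. Moreover, verifying a claim-set is no harder than verifying an extension of an AF. Bernreiter et al. [2022] asked whether these benefits survive preferences. For attack deletion, their Reduction 1, they found that both are lost, even with transitive preferences.

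Their input is an explicit argument graph with a freely chosen preference relation. In ASPIC+, both are generated from rules. A small rule base can generate exponentially many arguments of different strengths for one claim, so it is unclear whether any small CAF represents it. On the other hand, rules can impose structure that the abstract model does not have.

**Example 1.** Take defeasible rules $\Rightarrow\alpha$ and $\Rightarrow\beta$ of high priority and $\Rightarrow\gamma$ of low priority, where $\beta$ undercuts $\Rightarrow\alpha$. Add the strict rules $\gamma\to\alpha$ and $\alpha\to\neg\beta$. There are two arguments for $\neg\beta$, and the one based on $\gamma$ is too weak to defeat the argument for $\beta$. The stable conclusion sets are $\{\alpha,\gamma,\neg\beta\}$ and $\{\alpha,\beta,\gamma,\neg\beta\}$, so I-maximality fails.

Now add the transposed rules $\beta\to\neg\alpha$ and $\neg\alpha\to\neg\gamma$. The defeat graph is still not well-formed, but the second set becomes $\{\beta,\neg\alpha,\neg\gamma\}$.

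Without preferences, or with last-link preferences, acceptance in ASPIC+ can be decided on the level of rules and has the same complexity as in AFs [Lehtonen et al., 2020, 2024]. For the weakest-link principle, Lehtonen et al. [2022] obtained completeness results on the second level of the polynomial hierarchy for stable semantics. Lehtonen et al. [2024] showed that computing the grounded extension is NP-hard. These results leave open the exact complexity of grounded, complete and preferred reasoning, and they do not delimit the priority orders that cause hardness.

We study finite propositional theories with one priority order on the defeasible rules, under grounded, complete, preferred and stable semantics. Our contributions are the following.

- For each lifting we identify one family of partial orders as the obstruction to efficient instantiation. If the priorities avoid a fixed member of this family, a theory can be translated in polynomial time into a well-formed CAF with auxiliary claims. This covers total orders, interval orders and orders of bounded width. For the elitist lifting it also covers orders of bounded dimension.

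- We show that this boundary is exact. On every other class of orders closed under induced suborders, acceptance and verification are PSPACE-hard. For complete, preferred and stable semantics, CAFs of polynomial size then do not exist in general, unless PSPACE $\subseteq$ NP/poly.

- For theories closed under transposition, a standard condition for the rationality postulates [Caminada and Amgoud, 2007], we show that attack deletion preserves I-maximality of preferred and stable semantics. We also obtain a full complexity classification for these theories. On one side of the boundary, acceptance and verification behave as for well-formed CAFs. On the other side they are PSPACE-complete, except under stable semantics, where they rise by one level of the polynomial hierarchy.

## 2 Preliminaries

We begin with abstract frameworks, which may be infinite.

**Definition 1.** An AF is a pair $(\mathcal A,R)$ with $R\subseteq\mathcal A\times\mathcal A$. A set $E\subseteq\mathcal A$ *defends* an argument if it attacks all attackers of that argument. A conflict-free set $E$ is *admissible* if it defends all its members, *complete* ($com$) if it defends exactly its members, and *stable* ($stb$) if it attacks all other arguments. The *grounded* extension ($grd$) is the least complete set, and the *preferred* extensions ($prf$) are the maximal complete sets.

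**Definition 2.** A CAF is a finite AF together with a function $cl$ that assigns a claim to each argument. It is *well-formed* (a wfCAF) if arguments with equal claims attack the same arguments. We write $\sigma_c(F)=\{cl(E)\mid E\in\sigma(F)\}$.

Throughout, $\sigma\in\{grd,com,prf,stb\}$. The problems $Cred_\sigma$ and $Skept_\sigma$ ask whether a claim lies in some, respectively every, member of $\sigma_c$. The problem $Ver_\sigma$ asks whether a given set belongs to $\sigma_c$. Table 1 gives their complexity for finite AFs, where each argument is its own claim, and for wfCAFs [Dvořák and Dunne, 2018; Dvořák and Woltran, 2020].

| $\sigma$ | $Cred_\sigma$ | $Skept_\sigma$ | $Ver_\sigma$ |
|---|---|---|---|
| $grd$ | in P | in P | in P |
| $com$ | NP-c | in P | in P |
| $prf$ | NP-c | $\Pi_2^P$-c | coNP-c |
| $stb$ | NP-c | coNP-c | in P |

*Table 1: Complexity of AFs and wfCAFs.*

We next recall ASPIC+, with the set comparisons of Modgil and Prakken [2018]. Premises are written as rules with empty body, so a single order ranks all fallible elements.

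**Definition 3.** A *theory* $T$ consists of

- a finite set $L$ of formulas with a negation satisfying $\neg\neg\varphi=\varphi\neq\neg\varphi$;
- finitely many *strict* rules $\varphi_1,\dots,\varphi_m\to\varphi$ and *defeasible* rules $\varphi_1,\dots,\varphi_m\Rightarrow\varphi$, where $m\ge0$ and the order of the body is immaterial;
- a finite strict partial order $(P,<)$;
- for each defeasible rule $r$, a *rank* in $P$ and a set $uc(r)\subseteq L$ of *undercutters*, which is empty unless specified.

$T$ is *closed* (under transposition) if, for each strict rule $\varphi_1,\dots,\varphi_m\to\varphi$ and each $i$, it contains $\varphi_1,\dots,\varphi_{i-1},\neg\varphi,\varphi_{i+1},\dots,\varphi_m\to\neg\varphi_i$.

Rules may share a rank, so this covers arbitrary preorders on rules. An *argument* $A$ is a finite tree of rule applications whose leaves are rules with empty body. Its conclusion $cl(A)$ is the head of its top rule. We write $rk(A)$ for the set of ranks of its defeasible rules.

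**Definition 4.** For $X,Y\subseteq P$ with $Y\ne\emptyset$, the two liftings are:

- $X\lhd_{eli}Y$ iff some $x\in X$ satisfies $x<y$ for all $y\in Y$;
- $X\lhd_{dem}Y$ iff $X\neq\emptyset$ and every $x\in X$ satisfies $x<y$ for some $y\in Y$.

Fix $s\in\{eli,dem\}$. Let $B'$ be a subargument of $B$ with defeasible top rule $r$, and write $A\prec B'$ for $rk(A)\lhd_s rk(B')$. Then $A$ *undercuts* $B$ on $B'$ if $cl(A)\in uc(r)$, and *rebuts* $B$ on $B'$ if $cl(A)=\neg cl(B')$. In both cases $A$ *attacks* $B$. It *defeats* $B$ on $B'$ if it undercuts it there, or rebuts it there and $A\not\prec B'$.

The extensions of $T$ are those of the AF formed by all arguments and the defeat relation, and $\sigma_c(T)$ consists of their conclusion sets. The three decision problems are defined as above, with $T$ as input. The lifting $s$ is fixed from now on and is mostly omitted from the notation.

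## 3 Tame and Wild Priorities

Our classification rests on two families of orders.

**Definition 5.** For $t\ge2$, the orders $O_t^{eli}$ and $O_t^{dem}$ have elements $a_1,\dots,a_t,b_1,\dots,b_t$. Their only comparabilities are

$$O_t^{eli}:\ a_i<b_j\iff i\ne j,\qquad\qquad O_t^{dem}:\ a_i<b_j\iff i=j.$$

A class $\mathcal P$ of finite partial orders is *hereditary* if it contains a nonempty order and is closed under isomorphism and induced suborders. Such a class is *$s$-wild* if it contains $O_t^s$ for all $t$, and *$s$-tame* otherwise. A theory is *over* $\mathcal P$ if its order belongs to $\mathcal P$.

Thus $O_t^{eli}$ is the *standard example* of dimension theory, and $O_t^{dem}$ is a disjoint union of $t$ two-element chains.

**Example 2.** We use basic facts from order theory [Trotter, 1992]. For $t=2$ the two orders are isomorphic, and interval orders are exactly the orders that avoid them. So interval orders, including total orders, are tame for both liftings. The same holds for orders of bounded width.

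Orders of dimension at most $d$ arise when rules are compared by $d$ criteria at once. They are $eli$-tame, since $O_t^{eli}$ has dimension $t$. For $d\ge2$ they are $dem$-wild, since $O_t^{dem}$ has dimension 2. Conversely, the suborders of standard examples avoid $O_3^{dem}$, so they are $dem$-tame but $eli$-wild.

The resistance of an argument to rebuttal can be described by one subset of $P$.

**Definition 6.** Let ${\downarrow}y=\{x\in P\mid x<y\}$. For $Y\subseteq P$ put

$$low_{eli}(Y)=\bigcap_{y\in Y}{\downarrow}y,\qquad low_{dem}(Y)=\bigcup_{y\in Y}{\downarrow}y,$$

with $low_{eli}(\emptyset)=P$. The *thresholds* are the members of $\Theta=\{low(Y)\mid Y\subseteq P\}$. An argument $A$ *passes* a threshold $K$ if

- $rk(A)\cap K=\emptyset$, in the elitist case;
- $rk(A)=\emptyset$ or $rk(A)\not\subseteq K$, in the democratic case.

By definition, $A\not\prec B'$ iff $A$ passes $low(rk(B'))$. The empty set is a threshold, namely $low_{eli}(P)$ or $low_{dem}(\emptyset)$, and every argument passes it.

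The next lemma uses a minimal-generator argument familiar from concept lattices [Albano and Chornomaz, 2017].

**Lemma 1.** *If $P$ has no induced copy of $O_t^s$, then $|\Theta|\le(|P|+1)^{t-1}$.*

*Proof.* Given a threshold $K$, choose an inclusion-minimal $Y$ with $low(Y)=K$. It suffices to show $|Y|<t$, so suppose $|Y|\ge t$.

In the elitist case, minimality gives for each $y\in Y$ an element $x_y$ that is below all members of $Y\setminus\{y\}$ but not below $y$. Let $y,y'\in Y$ be distinct. Then $y<y'$ would imply $x_{y'}<y'$, and $x_y\le x_{y'}$ would imply $x_y<y$.

In the democratic case, minimality gives an element $x_y$ that is below $y$ and below no other member of $Y$. For distinct $y,y'$, each of $y<y'$ and $x_y\le x_{y'}$ would imply $x_y<y'$.

In both cases, $Y$ is therefore an antichain, and the $x_y$ are distinct and form an antichain. Each $x_{y'}$ is below some member of $Y$, so $y\le x_{y'}$ holds for no $y,y'\in Y$. These $2|Y|$ elements induce $O^s_{|Y|}$, which contains $O_t^s$. Contradiction. ∎

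## 4 Resulting CAFs

Even with few thresholds, the arguments for one claim can have exponentially many different sets of outgoing defeats. We therefore keep track of defeats separately for each threshold.

**Definition 7.** A *key* is a pair $(\varphi,K)\in L\times\Theta$. We identify $\varphi$ with $(\varphi,\emptyset)$. An argument $A$ *supplies* the keys

$$sup(A)=\{(cl(A),K)\mid K\in\Theta,\ A\text{ passes }K\}.$$

For each subargument $B'$ of $B$ with defeasible top rule $r$, the argument $B$ is *vulnerable* to the key $(\neg cl(B'),low(rk(B')))$ and to the members of $uc(r)$.

We extend $sup$ to sets of arguments by taking unions. For a set $X$ of keys, $N(X)$ is the set of arguments vulnerable to no key in $X$, and $\Gamma(X)=sup(N(X))$. We call $X$ *complete* if $X=\Gamma^2(X)\subseteq\Gamma(X)$.

Thus $A$ defeats $B$ iff $A$ supplies a key to which $B$ is vulnerable. Both $N$ and $\Gamma$ reverse inclusions, and $cl(E)=sup(E)\cap L$. The following is an alternating fixpoint characterization in the style of Van Gelder [1993].

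**Lemma 2.** *The maps $E\mapsto sup(E)$ and $X\mapsto N(\Gamma(X))$ are mutually inverse, inclusion-preserving bijections between the complete extensions of $T$ and the complete sets of keys. Stable extensions correspond to the sets with $X=\Gamma(X)$.*

*Proof.* Let $X=sup(E)$. The arguments not defeated by $E$ form $N(X)$, so the arguments defended by $E$ form $N(\Gamma(X))$. Hence $E$ is complete iff $E=N(\Gamma(X))\subseteq N(X)$. In that case, applying $sup$ shows that $X$ is complete.

Conversely, let $X$ be complete and put $E=N(\Gamma(X))$. Then $sup(E)=\Gamma^2(X)=X$, and $X\subseteq\Gamma(X)$ gives $E\subseteq N(X)$. So $E$ is complete. Both maps are monotone.

Finally, a complete $E$ is stable iff $E=N(X)$. This implies $X=\Gamma(X)$, and it follows from $X=\Gamma(X)$ because $E=N(\Gamma(X))$. ∎

To compute $\Gamma$, we define the *$K$-summary* of a set $Y\subseteq P$ as

$$\langle Y\rangle_K=\big(low(Y),\ [Y\cap K\ne\emptyset],\ [Y\setminus K\neq\emptyset]\big)\in\Theta\times\{0,1\}^2.$$

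The $K$-summary of an argument $A$ is $\langle rk(A)\rangle_K$. Its two bits determine whether $A$ passes $K$. Moreover, $\langle Y\cup Y'\rangle_K=\langle Y\rangle_K\sqcup\langle Y'\rangle_K$, where $\sqcup$ is intersection (elitist) or union (democratic) in the first component and disjunction in the others.

We use Horn programs in which every clause carries a set of *blocking* keys. For such a program $H$, let $H(X)$ consist of the clauses with no blocking key in $X$.

**Lemma 3.** *In time polynomial in $|T|+|\Theta|$ one can construct such a program $H$, with an atom $o_\kappa$ for each key $\kappa$, so that for all $X$ we have $\kappa\in\Gamma(X)$ iff $H(X)$ derives $o_\kappa$.*

*Proof.* We generate $\Theta$ from $low(\emptyset)$ by repeatedly intersecting, respectively uniting, with the sets ${\downarrow}y$.

Let $K\in\Theta$, and let $r$ be a rule with body $\varphi_1,\dots,\varphi_m$ and head $\varphi$. Put $q_r=\langle\{\text{rank of }r\}\rangle_K$ if $r$ is defeasible, and $q_r=\langle\emptyset\rangle_K$ otherwise. For all $q,q'\in\Theta\times\{0,1\}^2$, the program contains

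1. the fact $[K,r,0,q_r]$;
2. $[K,r,j,q\sqcup q']\leftarrow[K,r,j-1,q],\,[K,\varphi_j,q']$ for $1\le j\le m$;
3. $[K,\varphi,q]\leftarrow[K,r,m,q]$;
4. $o_{(\varphi,K)}\leftarrow[K,\varphi,q]$, if the bits of $q$ indicate that $K$ is passed.

If $r$ is defeasible and $\lambda$ is the first component of $q$, clause 3 has the blocking keys $\{(\neg\varphi,\lambda)\}\cup uc(r)$. No other clause has blocking keys.

An argument lies in $N(X)$ iff its immediate subarguments do and clause 3 for its top rule and summary belongs to $H(X)$. By induction on arguments in one direction and on derivations in the other, $H(X)$ derives $[K,\varphi,q]$ iff some argument in $N(X)$ has conclusion $\varphi$ and $K$-summary $q$. The clauses of type 4 now give the statement. ∎

We turn $H$ into a wfCAF using the correspondence with logic programs [Caminada et al., 2015]. Positive recursion is removed by unrolling, a technique used for assumption-based argumentation by Lehtonen et al. [2023].

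**Theorem 1.** *For every theory $T$, one can construct in time polynomial in $|T|+|\Theta|$ a wfCAF $F_T$ such that, for all $\sigma\in\{grd,com,prf,stb\}$,*

$$\sigma_c(T)=\{S\cap L\mid S\in\sigma_c(F_T)\}.$$

*For theories over a fixed tame class, the construction takes polynomial time.*

*Proof.* Write $c\leftarrow not\ c_1,\dots,not\ c_m$ for an argument with claim $c$ whose attackers are exactly the arguments with claims among $c_1,\dots,c_m$. Any finite set of such arguments is a wfCAF.

Let $\nu$ be the number of atoms of $H$. As claims we use the keys, together with $p^i$ and $\bar p^i$ for each atom $p$ and $0\le i\le\nu$. The arguments of $F_T$ are

- $\bar p^i\leftarrow not\ p^i$, for each $p$ and $i$;
- $p^{i+1}\leftarrow not\ \bar p_1^i,\dots,not\ \bar p_l^i,\ not\ \kappa_1,\dots,not\ \kappa_j$, for each $i<\nu$ and each clause $p\leftarrow p_1,\dots,p_l$ with blocking keys $\kappa_1,\dots,\kappa_j$;
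- $\kappa\leftarrow not\ \bar o_\kappa^{\,\nu}$, for each key $\kappa$.

Complete extensions correspond bijectively to the labellings of arguments by $0,\frac12,1$ in which each label is one minus the largest label of an attacker [Caminada, 2006]. Here $\max\emptyset=0$. The extension consists of the arguments labelled 1, and it is stable iff no label is $\frac12$. Let $v(c)$ be the largest label of an argument with claim $c$. The labellings then correspond bijectively to the three-valued solutions of

$$v(c)=\max_{c\,\leftarrow\, not\,c_1,\dots,not\,c_m}\Big(1-\max_j v(c_j)\Big).$$

Fix values for the keys, and put $X=\{\kappa\mid v(\kappa)=1\}$ and $Z=\{\kappa\mid v(\kappa)>0\}$. By induction on $i$, starting from $v(p^0)=0$, the equations for the other claims have a unique solution. In it,

- $v(p^i)=1$ iff $H(Z)$ derives $p$ within $i$ rounds of forward chaining;
- $v(p^i)>0$ iff $H(X)$ derives $p$ within $i$ rounds.

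By Lemma 3, the equations for the keys now say that $X=\Gamma(Z)$ and $Z=\Gamma(X)$. Since $X\subseteq Z$, the complete extensions of $F_T$ correspond bijectively to the complete sets of keys. The stable ones correspond to the case $X=Z$.

This bijection preserves inclusion in both directions. If $X\subseteq X'$, then $Z'\subseteq Z$, so all values 0 and 1 persist and the extension can only grow. Conversely, $X$ is the set of keys among the claims of the extension. Least and maximal elements therefore correspond as well. Lemma 2 now gives the stated equation, and Lemma 1 gives the time bound for tame classes. ∎

Auxiliary claims cannot be avoided in general, since the two nested sets of Example 1 are not the stable claim-sets of any wfCAF.

## 5 I-Maximality

We now show that the effect of transposition in Example 1 is general. The priority order is arbitrary in this section.

The construction of counterarguments in the next proof comes from the consistency proofs for ASPIC+ [Caminada and Amgoud, 2007; Modgil and Prakken, 2013]. We use it to show that admissible *sets* behave in a well-formed way, although single arguments do not.

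**Lemma 4.** *Let $T$ be closed and $E$ admissible. If some $A\in E$ attacks $B$, then some member of $E$ defeats $B$.*

*Proof.* Assume that $A$ does not defeat $B$. Then $A$ rebuts $B$ on some $B_0$ with $A\prec B_0$. In particular, $A$ contains a defeasible rule. Let $B_1,\dots,B_m$, with $m\ge1$, be the maximal occurrences in $A$ of subarguments with a defeasible top rule. For $0\le i\le m$ put $Y_i=rk(B_i)$ and $Z_i=\bigcup_{j\ne i}Y_j$. Then $Z_0=rk(A)$, so $Z_0\lhd Y_0$.

For each $i\ge1$ we build an argument $A_i$ for $\neg cl(B_i)$. Start with $B_0$, which concludes $\neg cl(A)$, and walk from the root of $A$ to $B_i$. At each step, transpose the strict rule at the current node. Apply it to the argument built so far and to the children that are off the path. This yields the negated conclusion of the next node. The resulting argument $A_i$ is obtained by strict rules from the $B_j$ with $j\neq i$, and $rk(A_i)=Z_i$.

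Suppose that $Z_i\lhd Y_i$ for all $i$. In the elitist case, choose $x_i\in Z_i$ below all of $Y_i$, and consider an $x_i$ that is minimal among the chosen elements. It lies in some $Y_j$, so $x_j<x_i$, which is impossible. In the democratic case, take a maximal element $x$ of $\bigcup_jY_j$. Since $m\ge1$, it lies in some $Z_i$ and is thus below a member of $Y_i$, which is again impossible.

Hence $Z_i\lhd Y_i$ fails for some $i\ge1$, and $A_i$ defeats $A$ on $B_i$. By admissibility, some $G\in E$ defeats $A_i$. It does so on a subargument of some $B_j$. If $j\ge1$, then $G$ defeats $A$, contradicting conflict-freeness. So $j=0$, and $G$ defeats $B$. ∎

For $C\subseteq L$, let $R_C$ consist of all strict rules and of the defeasible rules for which neither the negated head nor an undercutter lies in $C$. Let $U(C)$ be the set of arguments built from $R_C$. Note that $U(C)=N(C\times\Theta)$.

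**Theorem 2.** *Let $T$ be closed.*

1. *For complete extensions $E,E'$, we have $E\subseteq E'$ iff $cl(E)\subseteq cl(E')$. In particular, $prf_c(T)$ and $stb_c(T)$ are I-maximal.*
2. *A set $C\subseteq L$ lies in $com_c(T)$ iff $X_C=\Gamma^2(C\times\Theta)$ is complete and $X_C\cap L=C$. It lies in $stb_c(T)$ iff, in addition, $X_C=\Gamma(X_C)$.*

*Proof.* Let $E$ be complete and $C=cl(E)$. By Lemma 4, the arguments not defeated by $E$ are exactly those in $U(C)$. Thus $N(sup(E))=N(C\times\Theta)$, and Lemma 2 yields

$$E=N(\Gamma(C\times\Theta)),\qquad sup(E)=X_C.$$

The first expression is monotone in $C$, which proves the equivalence in (1). I-maximality follows because preferred extensions are pairwise incomparable and stable extensions are preferred. The second equation and Lemma 2 show that the conditions in (2) are necessary. They are sufficient by Lemma 2. ∎

Among the four reductions studied by Bernreiter et al. [2022], only Reduction 3 preserves I-maximality of preferred and stable semantics. It deletes an attack only if the target attacks back. In a closed theory, the argument $A_i$ plays the role of this counterattack.

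## 6 Computational Complexity

We start with tame classes.

**Proposition 1.** *Let $\mathcal P$ be tame. For theories over $\mathcal P$, the problems $Cred_\sigma$ and $Skept_\sigma$ have the complexity given in Table 1. For closed theories over $\mathcal P$, all three problems do.*

*Proof.* The upper bounds for acceptance, and for $Ver_{grd}$, follow from Theorem 1. By Lemmas 1 and 3, $\Gamma$ is computable in polynomial time. For closed theories, Theorem 2(2) thus puts $Ver_{com}$ and $Ver_{stb}$ in P. By Theorem 2(1), $prf_c(T)$ consists of the maximal members of $com_c(T)$, so $Ver_{prf}$ is in coNP.

For hardness, represent each argument $a$ of an AF by a rule $\Rightarrow a$ whose undercutters are the attackers of $a$. Give all rules the same rank. This theory is closed, and its defeat graph is the given AF. ∎

*Remark.* Without closure, $Ver_{stb}$ is NP-hard already for two ranks $0<1$. Given an AF, take $\Rightarrow a$ of rank 1 for each argument and $a\to\neg b$ for each attack $(a,b)$. Add $\Rightarrow z$ of rank 0, and $z\to a$ and $z\to\neg a$ for all $a$. The arguments based on $z$ are unattacked and defeat nothing. Hence $L\setminus\{\neg z\}$ is a stable conclusion set iff the AF has a stable extension.

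For wild classes there can be exponentially many keys. Theorem 2 allows us to avoid storing sets of keys.

**Proposition 2.** *For closed theories with arbitrary priorities, $Cred_\sigma$, $Skept_\sigma$ and $Ver_\sigma$ are in PSPACE.*

*Proof.* We first show that, if membership in $X$ is decidable in polynomial space, then so is membership in $\Gamma(X)$.

Fix $K$. Suppose two nodes on one branch of an argument in $N(X)$ have the same conclusion and $K$-summary. Replace the upper subargument by the lower one. The summaries of all remaining nodes are unchanged, so the result is still in $N(X)$. The rank sets along a branch are nested, so the summary changes at most $|P|+2$ times. It therefore suffices to consider arguments of height at most $|L|(|P|+3)$.

We decide recursively whether such an argument with a given conclusion and summary exists. Try every top rule and every tuple of summaries for its body. Check that they combine to the given summary and that no blocking key lies in $X$. Then recurse on each body formula with the height bound reduced by one. The recursion has polynomial depth, and thresholds can be listed by running through all $Y\subseteq P$. So polynomial space suffices.

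Applying this four times, we can decide membership in $\Gamma^j(C\times\Theta)$ for $j\le4$. Hence the conditions of Theorem 2(2) can be tested in polynomial space. By Theorem 2(1), the grounded and preferred conclusion sets are the least and the maximal members of $com_c(T)$. All problems can now be solved by running through subsets of $L$. ∎

Full proofs of the next three propositions are given in Appendix A.

**Proposition 3.** *Let $\mathcal P$ be wild. For theories over $\mathcal P$, the problems $Cred_\sigma$, $Skept_\sigma$ and $Ver_\sigma$ are PSPACE-hard. For $\sigma\in\{grd,com,prf\}$, this holds even for closed theories.*

*Proof sketch.* An argument stores bits by using rules of ranks $b_i$. A rebuttal of rank $a_i$ reads one bit, since its success depends on whether $b_i$ occurs in the target. We use this to make the undefeated arguments for a goal correspond to evaluation trees of a quantified Boolean formula. In the closed version, the rebuttals rest on self-undercutting rules, so that no argument obtained by transposition can be accepted. ∎

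Stable semantics on closed theories is an exception. The next result is a counterpart of the second-level results of Lehtonen et al. [2022] that holds for both liftings and every wild class.

**Proposition 4.** *Let $\mathcal P$ be wild. For closed theories over $\mathcal P$, $Cred_{stb}$ is $\Sigma_2^P$-complete, $Skept_{stb}$ is $\Pi_2^P$-complete, and $Ver_{stb}$ is coNP-complete.*

Finally, we give a converse of Theorem 1 that allows unlimited time for the translation and does not require well-formedness.

**Proposition 5.** *Let $\mathcal P$ be wild and $\sigma\in\{com,prf,stb\}$. Suppose every theory $T$ over $\mathcal P$ has a CAF $F$ of size polynomial in $|T|$ with $\sigma_c(T)=\{S\cap L\mid S\in\sigma_c(F)\}$. Then PSPACE $\subseteq$ NP/poly. For $com$ and $prf$, it suffices to assume this for closed theories.*

This inclusion would collapse the polynomial hierarchy [Yap, 1983]. Propositions 1–4 together give our main result.

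**Theorem 3.** *Let $s\in\{eli,dem\}$, and let $\mathcal P$ be a hereditary class of finite partial orders. The complexity of $Cred_\sigma$, $Skept_\sigma$ and $Ver_\sigma$ for theories over $\mathcal P$, under the weakest-link ordering with lifting $s$, is as given in Table 2.*

| Class | Theories | $grd$, $com$, $prf$ | $stb$ |
|---|---|---|---|
| $s$-tame | closed | as in Table 1 | as in Table 1 |
| $s$-tame | arbitrary | $Cred$, $Skept$ as in Table 1 | $Cred$, $Skept$ as in Table 1 |
| $s$-wild | closed | PSPACE-c | $\Sigma_2^P$-c / $\Pi_2^P$-c / coNP-c |
| $s$-wild | arbitrary | PSPACE-hard | PSPACE-hard |

*Table 2: Complexity of $Cred$ / $Skept$ / $Ver$ under weakest-link preferences.*

## 7 Conclusion

We asked whether the benefits of well-formed CAFs survive when arguments and weakest-link preferences are generated from rules. Two independent conditions govern the answer. Closure under transposition makes complete extensions depend only on their claims, and thereby restores I-maximality. Tameness of the priorities makes a polynomial instantiation possible, and every hereditary class that is not tame leads to PSPACE-hardness. Under both conditions, acceptance and verification have the complexity of well-formed CAFs, measured in the size of the rule base.

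The choice of lifting matters as well. If rules are compared by two criteria, grounded reasoning is in P under the elitist lifting and PSPACE-hard under the democratic one.

Some questions remain. For theories over wild classes that are not closed, we have proved only lower bounds. The degree of the polynomial in Theorem 1 depends on the excluded order, and we have not determined the best possible dependence. We have also not treated semi-stable semantics or separate orders on premises and rules.

## A Proofs

### A.1 Proof of Proposition 3

We reduce from the truth of quantified Boolean formulas [Stockmeyer and Meyer, 1973], through an intermediate formalism that serves both liftings.

**Guarded programs.** A *token* is a pair $(z,v)$ of a register $z$ and a bit $v$. A *guarded program* is a set of Horn rules, each of which *writes* at most one token and has a set of tokens as *tests*. A derivation tree is *valid* if, at every node, each test of the rule is written in the subtree rooted at that node. The program is *tidy* if every derivation, valid or not, whose top rule tests $(z,v)$ writes exactly one of $(z,0)$ and $(z,1)$.

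To *append a step* to an atom $p$ means to introduce a fresh atom $p'$ with some rules $p'\leftarrow p$, and then to continue from $p'$.

**From formulas to guarded programs.** Let $\Phi=Q_{d+1}x_{d+1}\cdots Q_nx_n\,\psi$, where $d\ge2$ and $\psi$ is a CNF over $x_3,\dots,x_n$. The free variables are $x_3,\dots,x_d$. Here we need only $d=2$; larger $d$ is used in A.3.

Obtain $\psi'$ by adding the literals $x_1$ and $x_2$ to every clause. For $d\le i\le n$ put

$$\Phi_i(x_1,\dots,x_i)=Q_{i+1}x_{i+1}\cdots Q_nx_n\,\psi'.$$

Then $\Phi_d(0,0,\alpha)=\Phi(\alpha)$, and every $\Phi_i$ is true whenever $x_1=1$ or $x_2=1$.

For $i=n,\dots,d$ we construct an atom $g_i$ and registers $z^i_1,\dots,z^i_i$ with two properties.

- **(I1)** Every derivation of $g_i$ writes exactly one value to each of these registers, and so *records* some $\alpha\in\{0,1\}^i$.
- **(I2)** A valid derivation of $g_i$ recording $\alpha$ exists iff $\Phi_i(\alpha)$ is true.

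*Start.* Take a fresh fact. For $j=1,\dots,n$, append a step with two rules, writing $(z^n_j,0)$ and $(z^n_j,1)$ respectively. For each clause of $\psi'$, append a step with one rule per literal, testing the token that makes this literal true. The last atom is $g_n$, and both properties hold.

*Case $Q_i=\exists$.* Put $g_{i-1}=g_i$ and $z_j^{i-1}=z_j^i$ for $j<i$. Both properties carry over.

*Case $Q_i=\forall$.* For each $e\in\{0,1\}$, take fresh registers $y^e_1,\dots,y^e_{i-1}$ and build a branch starting from $g_i$:

- append a step with one rule, testing $(z_i^i,e)$;
- for each $j<i$, append a step with one rule for each bit $v$, testing $(z^i_j,v)$ and writing $(y^e_j,v)$.

Let $h_e$ be the last atom of this branch. Add a rule with body $h_0,h_1$ and a fresh head. For each $j<i$, append a step with one rule for each bit $v$, testing both $(y^0_j,v)$ and $(y^1_j,v)$. The last atom is $g_{i-1}$, and $z^{i-1}_j=y^0_j$.

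A derivation of $g_{i-1}$ uses each branch exactly once, which gives (I1). A valid derivation of $h_e$ that writes $\alpha$ to the registers $y^e_j$ exists iff $\Phi_i(\alpha,e)$ is true. The last steps force the same $\alpha$ in both branches, which gives (I2).

Finally, add the rule $goal\leftarrow g_d$ with the tests $(z^d_1,0)$ and $(z^d_2,0)$.

The program has polynomial size. It is tidy, by (I1) and because each new register is written exactly once below any test of it in its own stage. For $d=2$, the atom $goal$ has a valid derivation iff $\Phi$ is true. Every rule other than the last one is the top rule of some valid derivation. Indeed, it fixes at most one of $x_1,x_2$, and we can set the other to 1.

**From guarded programs to theories.** We use the order $O_t^s\in\mathcal P$ whose indices are the tokens and one further symbol $*$. For a token $\tau=(z,v)$, put $\hat\tau=(z,1-v)$ if $s=eli$, and $\hat\tau=\tau$ if $s=dem$.

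For each program rule $r$ of the form $h\leftarrow p_1,\dots,p_m$, the theory $T$ contains

- $p_1,\dots,p_m\Rightarrow u_r$, of rank $b_\tau$ if $r$ writes $\tau$ and of rank $b_*$ if it writes nothing;
- $u_r\Rightarrow h$, of rank $b_*$;
- for each test $\tau$ of $r$, the rules $\Rightarrow w_\tau$ and $\Rightarrow w'_\tau$ of rank $a_{\hat\tau}$, and the strict rule $w_\tau,w'_\tau\to\neg u_r$.

The theory $T^\circ$ also contains the transpositions $u_r,w'_\tau\to\neg w_\tau$ and $u_r,w_\tau\to\neg w'_\tau$. Moreover, in $T^\circ$ each of the rules $\Rightarrow w_\tau$ and $\Rightarrow w'_\tau$ has its own head as an undercutter. Note that $T^\circ$ is closed.

Call an argument *plain* if it uses no rule $\Rightarrow w_\tau$ or $\Rightarrow w'_\tau$. Plain arguments use no strict rule. Those for a program atom $h$ correspond to derivations of $h$, and those for $u_r$ to derivations with top rule $r$. Plain arguments attack nothing. Their only attackers are the arguments $W_{r,\tau}$ with top rule $w_\tau,w'_\tau\to\neg u_r$, and $rk(W_{r,\tau})=\{a_{\hat\tau}\}$.

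Let $B$ be a plain argument for $u_r$, and let $\tau$ be a test of $r$.

- If $s=eli$, then $W_{r,\tau}\prec B$ iff $b_{\hat\tau}\notin rk(B)$. By tidiness, this holds iff $B$ writes $\tau$.
- If $s=dem$, then $W_{r,\tau}\prec B$ iff $b_\tau\in rk(B)$, that is, iff $B$ writes $\tau$.

Hence, in both theories, a plain argument is undefeated iff its derivation is valid.

In $T$, all non-plain arguments are unattacked. Together with the valid plain arguments they form the only complete extension, and this extension is stable.

In $T^\circ$, every non-plain argument $A$ contains a self-undercutting subargument that consists of a single rule. This subargument defeats $A$, and each of its defeaters defeats $A$ too. So $A$ belongs to no admissible set. Admissible sets therefore defeat nothing, and the only complete extension consists of the valid plain arguments.

For $d=2$, both theories thus accept $goal$ iff $\Phi$ is true. This proves hardness of acceptance.

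For verification, let $C$ contain all program atoms and all $u_r$. In the case of $T$, also include the formulas $w_\tau,w'_\tau,\neg u_r$ for each rule $r$ and each test $\tau$ of $r$. Since every rule but the last tops a valid derivation, $C$ is the conclusion set of the unique complete extension iff $\Phi$ is true. ∎

### A.2 Proof of Proposition 4

**Membership.** By Lemma 4, a stable extension with conclusions $C$ equals $U(C)$. Conversely, if $cl(U(C))=C$, then $U(C)$ is conflict-free. Hence $C\in stb_c(T)$ iff $cl(U(C))=C$ and $U(C)$ defeats every argument outside it. The first condition is checked by forward chaining, so assume that it holds.

If the second condition fails, consider a minimal argument $B\notin U(C)$ that is not defeated by $U(C)$. Its immediate subarguments lie in $U(C)$, and its top rule $r$ is not in $R_C$. An argument of this form escapes defeat iff $uc(r)\cap C=\emptyset$ and no argument in $U(C)$ for $\neg cl(B)$ passes $K=low(rk(B))$. Given $r$ and $Y=rk(B)$, this can be tested in polynomial time. We use forward chaining over $R_C$, annotating each formula with the two bits of its $K$-summary.

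It remains to certify that such a $B$ with rank set $Y$ exists. A certificate is a partial derivation tree with top rule $r$, all other rules in $R_C$, and rank set exactly $Y$. Its open leaves must be derivable from the rules of $R_C$ that are strict or have their rank in $Y$. A certificate can be checked in polynomial time, and it can be completed to a suitable $B$.

Conversely, given $B$, mark its root and one node for each rank in $Y$. Keep the paths from the root to the marked nodes, and turn the subtrees hanging off these paths into open leaves. There are $O(|P|)$ marked or branching nodes. Between two consecutive ones, shortcut repeated conclusions. What remains is a certificate with $O(|P||L|)$ rule applications.

Thus $Ver_{stb}$ is in coNP. Guessing $C$ gives the upper bounds for acceptance.

**Hardness.** Let $\psi$ be a CNF over variables $e_1,\dots,e_k$ and $x_1,\dots,x_n$, with $n\ge1$. It is $\Sigma_2^P$-hard to decide whether some assignment to the $e_j$ makes $\psi$ unsatisfiable.

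We index $O_t^s$ by the $x$-literals $\ell$, the clauses $c$, and a symbol $*$. Define a rank $\rho$ and rank sets $Y_\ell$ and $X_c$ as follows.

| $s$ | $\rho$ | $Y_\ell$ | $X_c$ |
|---|---|---|---|
| $eli$ | $b_*$ | $\{b_*,b_\ell\}$ | $\{b_*\}\cup\{a_{\neg\ell}:\ell\text{ an }x\text{-literal of }c\}$ |
| $dem$ | $a_*$ | $\{b_*\}\cup\{b_c:\ell\in c\}$ | $\{a_*,a_c\}$ |

A *chain with rank set $Y$* is a sequence of at least two defeasible rules, linked by fresh atoms, whose ranks are exactly the members of $Y$. The theory contains

- $\Rightarrow e_j$ and $\Rightarrow\neg e_j$ of rank $\rho$ for each $j$, and $\Rightarrow p_0$ of rank $b_*$;
- for each $i$ and each $\ell\in\{x_i,\neg x_i\}$, a chain from $p_{i-1}$ to $p_i$ with rank set $Y_\ell$;
- for each clause $c$, a chain with rank set $X_c$ whose first body consists of the complements of the $e$-literals of $c$, and whose last head is $\neg p_n$.

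There are no strict rules, so the theory is closed. There is one argument $B_\xi$ for $p_n$ for each assignment $\xi$ to the $x_i$. There is one argument $A_c$ for $\neg p_n$ for each clause $c$, and these are the only attackers of the $B_\xi$. For both liftings, $A_c\prec B_\xi$ iff $\xi$ satisfies an $x$-literal of $c$.

A stable extension contains exactly one of the arguments for $e_j$ and $\neg e_j$, and so determines an assignment $\zeta$. It can contain $A_c$ only if $\zeta$ falsifies all $e$-literals of $c$. If it does not conclude $p_n$, it must defeat every $B_\xi$, so $\psi$ is unsatisfiable under $\zeta$.

Conversely, let $\psi$ be unsatisfiable under $\zeta$. Take all arguments that use only $e$-literals true under $\zeta$, except the $B_\xi$. They form a stable extension that concludes $\neg p_n$. By Lemma 4, no stable extension concludes both $p_n$ and $\neg p_n$.

So a suitable $\zeta$ exists iff $\neg p_n$ is credulously accepted, and also iff $p_n$ is not skeptically accepted. For $k=0$, the set of all rule heads other than $p_n$ is a stable conclusion set iff $\psi$ is unsatisfiable. ∎

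### A.3 Proof of Proposition 5

We follow the advice argument of Cadoli et al. [2000]. Fix a language in PSPACE and an input length. The standard encoding [Stockmeyer and Meyer, 1973] gives a formula $\Phi(x_3,\dots,x_d)$ of polynomial size and of the form used in A.1, which is true exactly for the accepted inputs $\alpha$ of that length.

We apply the construction of A.1 with one change. Before the final rule, append for each $3\le j\le d$ a step with two rules. One tests $(z^d_j,1)$ and has $e_j$ as an additional body formula. The other tests $(z^d_j,0)$ and has $\neg e_j$ as an additional body formula. Add $\Rightarrow e_j$ and $\Rightarrow\neg e_j$, both of rank $b_*$, to $T$ and $T^\circ$. Let $C_\alpha$ consist of $goal$ and the $e$-literals that describe $\alpha$.

The only plain arguments that now attack anything are those for $e_j$ and $\neg e_j$. Each defeats exactly the arguments that contain the other. As before, the arguments $W_{r,\tau}$ are unattacked in $T$. In $T^\circ$, their defeaters are non-plain and belong to no admissible set. So all plain arguments in an admissible set are valid.

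If the conclusions of an admissible set include $C_\alpha$, its argument for $goal$ uses only $e$-literals from $C_\alpha$. It thus contains a valid derivation of $g_d$ recording $(0,0,\alpha)$, and $\Phi(\alpha)$ is true.

Conversely, let $\Phi(\alpha)$ be true. Take the valid plain arguments that use only $e$-literals from $C_\alpha$. Their conclusions include $C_\alpha$. In $T^\circ$ they form an admissible set, which extends to a preferred extension. In $T$ they form a stable extension together with the non-plain arguments.

Let $F$ be the assumed CAF, for $T^\circ$ if $\sigma\in\{com,prf\}$ and for $T$ if $\sigma=stb$. It has polynomial size and depends only on the input length. The input $\alpha$ is accepted iff $F$ has an admissible set, respectively a stable extension, whose claims include $C_\alpha$. With $F$ as advice, this is an NP test. ∎
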